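# The Price of Training-Free Sampling: $\Theta(L/\varepsilon)$ Evaluations for Diffusion ODEs with an $L$-Lipschitz Solution Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled diffusion model computes the solution map of the diffusion ODE in one pass. A training-free sampler such as UniPC must recover that map from evaluations of the denoiser. We determine how many evaluations this takes when the solution map is $L$-Lipschitz and the data have bounded second moment per coordinate. We work on a fixed finite range of log signal-to-noise ratios, start from a standard Gaussian, and measure the per-coordinate distance to the exact ODE solution. For $L$ above a constant and $\varepsilon$ below a constant, error $\varepsilon$ costs $\Theta(L/\varepsilon)$ evaluations in the worst case over data and dimension, for any uniform per-coordinate network accuracy $0<\delta\le c\varepsilon/L$.

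The upper bound assumes no bound on derivatives of the denoiser. It is attained by UniPC of every order, with suitably spaced lags at the higher orders. The lower bound holds for all adaptive randomized samplers, even if the network error is exponentially small in a power of the dimension. In this setting, therefore, no predictor or corrector converges faster than first order uniformly in the dimension.

## 1 Introduction

Diffusion probabilistic models (DPMs) can generate a sample by solving an ODE whose vector field is a learned denoiser [1]. There are two ways to make this fast. Training-based methods fit a new network to the solution map of the ODE [2, 3]. Training-free methods keep the denoiser and reduce the number of function evaluations (NFE) with a better solver [4, 5, 6].

UniPC, by Zhao et al. [6], is a training-free solver of arbitrary order whose corrector gains one order at no extra NFE. Its authors measure convergence by the distance to the exact solution, divided by the square root of the dimension. They name the remaining gap to training-based methods as the limitation of their work. Their theory does not measure this gap, because its constants depend exponentially on the Lipschitz constant of the denoiser and also on higher derivatives. These quantities can grow with the dimension even when the solution map is very regular.

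In this paper, we assume only that the map to be distilled is regular: the solution map is $L$-Lipschitz. We prove that, on a fixed range of noise levels and with a sufficiently accurate network, the worst-case cost of per-coordinate error $\varepsilon$ is $\Theta(L/\varepsilon)$ evaluations (Theorem 3.2).

For the upper bound, we show that the output of UniPC after $N$ evaluations is the *exact* ODE solution for an initial noise within $O(1/N)$ of the given one. This holds for all data with bounded second moment per coordinate, in every dimension. It covers the standard UniPC-1, UniPC-2 and UniPC-3, and every higher order once the stored evaluations are spaced out.

For the lower bound, we construct distributions on $[-1,1]^d$ with an $L$-Lipschitz solution map on which a given $N$-evaluation sampler has error $\Omega(\min\{1,L/N\})$. The sampler may be nonlinear, adaptive and randomized, and may query any point at any noise level. This bound concerns solving the ODE from the usual Gaussian initial value. Section 4 discusses its scope.

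## 2 Background and Related Work

### 2.1 Diffusion ODEs

Let $X\sim\mu$ on $\mathbb R^d$, and let $x_t$ have conditional law $\mathcal N(\alpha_tX,\sigma_t^2I)$. We use the variables $z=x_t/\sigma_t$ and $u=\alpha_t/\sigma_t=e^{\lambda}$, where $\lambda$ is the half log-SNR. The posterior of $X$ and the exact data prediction model are
$$\rho_{z,u}(\mathrm dX)\propto e^{u\langle z,X\rangle-u^2|X|^2/2}\mu(\mathrm dX),\qquad m(z,u)=\mathbb E_{\rho_{z,u}}X .$$
The noise prediction model is $z-um(z,u)$. The diffusion ODE becomes
$$\frac{\mathrm dz}{\mathrm du}=m(z,u),\qquad u\in[u_-,u_+],\qquad z(u_-)\sim\mathcal N(0,I).\tag{1}$$
Throughout, $0<u_-<u_+<\infty$ are fixed. We write $\Phi_{u\to v}$ for the flow of (1), and call $\Phi=\Phi_{u_-\to u_+}$ the *solution map*. The Euclidean norm is $|\cdot|$, and $\|\cdot\|=|\cdot|/\sqrt d$ is the per-coordinate norm.

Positive constants $c,C$ may change from line to line. They may depend on $u_\pm$ and, in statements about a particular solver, on that solver and its schedule. They never depend on $d,\mu,L,N$ or the accuracies.

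**Lemma 2.1.** *Let $\mathbb E_\mu|X|^2\le S^2$. Then*
$$\big(\mathbb E_{\rho_{z,u}}|X|^2\big)^{1/2}\le 2|z|/u+S.$$
*For $u_-\le u\le v\le u_+$, the map $\Phi_{u\to v}$ is a diffeomorphism of $\mathbb R^d$ with a $1$-Lipschitz inverse, and $\operatorname{Lip}(\Phi_{u\to v})\le\operatorname{Lip}(\Phi)$.*

### 2.2 Fast Sampling and Its Complexity

DDIM [4] is Euler's method for (1). Higher-order exponential integrators [5, 6] are analyzed under bounds on derivatives of the denoiser. Jiao et al. [7] show that the classical orders of particular first- and second-order solvers are sharp. Brosse and Dalalyan [8] bound the local error of a first-order solver without smoothness assumptions on the data, and treat its amplification separately.

Other work obtains polylogarithmic dependence on the accuracy, at a cost polynomial in the data radius or dimension [9, 10]. For sampling general distributions in total variation from sufficiently accurate scores, the complexity is $\widetilde\Theta(\sqrt d)$ [11, 12, 13].

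The map $\Phi$ is a finite-time version of the transport map of Kim and Milman [14], whose Lipschitz properties have been studied for their own sake [15].

## 3 The Complexity of Training-Free Sampling

In this section, we state the main theorem and then its two halves. The proofs of the halves are in Appendices A and B.

**Definition 3.1.** A *$\delta$-accurate network* is a measurable function $\hat m$ with $\|\hat m(z,u)-m(z,u)\|\le\delta$ for all $z$ and all $u>0$. An *$N$-evaluation sampler* is any randomized algorithm that receives $z_0\sim\mathcal N(0,I)$, evaluates $\hat m$ at no more than $N$ adaptively chosen pairs $(z,u)$, and returns a vector $\hat z$.

Let $\mathsf N(L,\varepsilon,\delta)$ be the least $N$ with the following property. In every dimension $d$, some $N$-evaluation sampler achieves
$$\mathbb P\big(\|\hat z-\Phi(z_0)\|\le\varepsilon\big)\ge\tfrac12$$
for every $\mu$ with $\mathbb E|X|^2\le d$ and $\operatorname{Lip}(\Phi)\le L$, and every $\delta$-accurate network.

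**Theorem 3.2 (The Optimal NFE).** *There are constants $c,C,L_0>0$, depending only on $u_\pm$, such that for all $L\ge L_0$, $0<\varepsilon\le c$ and $0<\delta\le c\varepsilon/L$,*
$$c\,\frac L\varepsilon\le\mathsf N(L,\varepsilon,\delta)\le C\,\frac L\varepsilon .$$

### 3.1 The Upper Bound: UniPC of Any Order

Fix a $C^2$ schedule $\Lambda$ from $[0,1]$ onto $[\log u_-,\log u_+]$ with $\Lambda'>0$. Put $\lambda_i=\Lambda(i/N)$ and $u_i=e^{\lambda_i}$. The UniPC framework allows arbitrary interpolation nodes, and we take them $\ell$ steps apart. The usual multistep method is $\ell=1$.

> **Algorithm 1: UniPC-$p$ with spacing $\ell$ (data prediction).**
> Set $z_0^c=z_0$ and $\hat m_0=\hat m(z_0,u_0)$. For $i=0,\dots,N-1$:
>
> 1. Let $P_i$ be the polynomial interpolating $(\lambda_j,\hat m_j)$ for $j=i,i-\ell,\dots,i-(p-1)\ell$. Set $z_{i+1}=z_i^c+\int_{\lambda_i}^{\lambda_{i+1}}e^\lambda P_i\,\mathrm d\lambda$.
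> 2. If $i+1<N$, evaluate $\hat m_{i+1}=\hat m(z_{i+1},u_{i+1})$. Let $P_i^c$ also interpolate this value, and set $z^c_{i+1}=z_i^c+\int_{\lambda_i}^{\lambda_{i+1}}e^\lambda P_i^c\,\mathrm d\lambda$.
>
> Return $z_N$. Nodes with negative index are omitted. The order may also be lowered in the last $p\ell$ steps.

For every $\ell$, the full-order steps have order of accuracy $p+1$ in the classical local sense [6, Theorem 3.1 and Appendix A].

**Theorem 3.3 (The Backward Error of UniPC).** *For each $p$ there is an integer $\ell_0(p)$ such that the following holds. Let either $p\le3$ and $\ell=1$, or $\ell\ge\ell_0(p)$. Suppose that $\mathbb E|X|^2\le d$ and that $\|\hat m-m\|\le\delta\le1$ at the queried points. Then, for every $z_0$, Algorithm 1 and its noise prediction version satisfy*
$$\|\Phi^{-1}(z_N)-z_0\|\le C\Big(\frac{1+\|z_0\|}N+\delta\Big),\tag{2}$$
*where $C$ depends only on $p,\ell,\Lambda$. In particular, $\|z_N-\Phi(z_0)\|$ is at most $\operatorname{Lip}(\Phi)$ times the right side.*

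The bound (2) needs no Lipschitz assumption. It follows from a criterion for general multistep sequences.

**Proposition 3.4 (A Positivity Criterion).** *Let $\beta(t)=\sum_{j\ge0}\beta_jt^j$ be a real polynomial with $\beta(1)=1$ and $\operatorname{Re}\beta>0$ on the unit circle. Let $u_-=u_0<\dots<u_N=u_+$. Put $h_i=u_{i+1}-u_i$ for $0\le i<N$, and $h_i=0$ otherwise. Let $z_0,\dots,z_N$ be any points with $|z_i|\le S$, and suppose $\mathbb E|X|^2\le S^2$. Write $m_i=m(z_i,u_i)$, with $m_i=m_0$ for $i<0$, and define*
$$h=\sum_{i\in\mathbb Z}|h_{i+1}-h_i|,\qquad \varrho=\sum_{i=0}^{N-1}\Big|z_{i+1}-z_i-h_i\sum_j\beta_jm_{i-j}\Big| .$$
*Then $|\Phi^{-1}(z_N)-z_0|\le C(hS+\varrho)$, where $C$ depends only on $\beta$ and $u_\pm$.*

### 3.2 The Lower Bound: Any Sampler

**Theorem 3.5 (A First-Order Barrier).** *There are $c,C_0,L_0>0$, depending only on $u_\pm$, with the following property. Let $N\ge1$, $L\ge L_0$, $0<\delta\le1/2$ and*
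$$d\ge C_0N^4\log(2N/\delta).$$
*For every $N$-evaluation sampler there are a distribution $\mu$ on $[-1,1]^d$ with $\operatorname{Lip}(\Phi)\le L$ and a $\delta$-accurate network such that*
$$\mathbb P\big(\|\hat z-\Phi(z_0)\|\ge c\min\{1,L/N\}\big)\ge0.9 .$$

The hard distribution is a mixture of two parts.

- The *relay* has $K\asymp N$ atoms, which dominate the posterior one after another. Each atom gives a small push in one of two directions, according to a hidden bit. An evaluation reveals only about two of these bits.
- The *amplifier* is a known product measure. It takes over afterwards and enlarges every push by a factor of order $\min\{L,N\}$.

The main difficulty is to keep the solution map $L$-Lipschitz at every initial value.

*Proof of Theorem 3.2.* Apply Theorem 3.3 with $p=\ell=1$ and a linear schedule, and use $\mathbb P(\|z_0\|\le2)\ge3/4$. This gives the upper bound. If $\varepsilon$ and $N\varepsilon/L$ are below a small constant, the error in Theorem 3.5 exceeds $\varepsilon$. This gives the lower bound. $\square$

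### 3.3 Comparison with Existing Results

The convergence theorems in [5, 6] fix the model and let $N\to\infty$. Theorem 3.5 shows that rates above first order cannot be made uniform in the dimension in our setting, even at a fixed $L$. The lower bounds in [7] concern particular solvers, whereas ours concerns all samplers. The bounds in [11, 12, 13] concern the output distribution and grow with $d$. Ours concern the ODE solution and determine the joint dependence on $L$ and $\varepsilon$.

Several tools are adapted from elsewhere. Read backwards, DDIM is the implicit Euler method for a convex gradient flow. For time-independent potentials, first-order estimates without smoothness are due to Rulla [16] and to Nochetto, Savaré and Verdi [17]. Lemma A.1 adapts the a posteriori argument of [17]. For the two-step BDF method, Matthes and Plazotta [18] prove order one half without smoothness, in metric spaces.

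Our Fourier argument is a multiplier argument in the tradition of Zames and Falb [19] and Nevanlinna and Odeh [20]. Revealing one affine piece of a convex function per query goes back to Nemirovski and Yudin [21]. Our use of random weights to prevent ties follows the isolation lemma [22]. Lemma B.1 is an elementary relative of Kato's smooth perturbation estimate [23].

## 4 Analysis

**The gap to distillation.** Let a one-step generator $\Psi$ be $L$-Lipschitz, with $\|\Psi-\Phi\|\le\eta$ on the ball $\|z\|\le3$. Suppose $\|z_0\|\le2$ and the right side of (2) is at most $1$. Comparing both maps at $\Phi^{-1}(z_N)$ gives
$$\|z_N-\Psi(z_0)\|\le\eta+CL(1/N+\delta).$$
So UniPC reproduces any such generator to error $\eta+\varepsilon$ with $O(L/\varepsilon)$ evaluations of an $O(\varepsilon/L)$-accurate network. Theorem 3.5, with $\Psi=\Phi$, shows that this many can be necessary. We make no claim about the size or training cost of $\Psi$.

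**Optimal backward error.** Take $L=L_0$ in Theorem 3.5 and use $\|\hat z-\Phi(z_0)\|\le L_0\|\Phi^{-1}(\hat z)-z_0\|$. It follows that no sampler improves the rate $1/N$ in (2) uniformly in the dimension, however small $\delta>0$ is.

**A regular map can have an irregular denoiser.** In our hard instances, the two parts are at distance $\Omega(\sqrt d)$ along one direction. Where they have equal posterior weight, $\nabla m$ has norm $\Omega(d)$. Estimates based on the Lipschitz constant of the denoiser then carry a factor $e^{\Omega(d)}$, while Theorem 3.3 gives $O(L/N)$.

**Limitations.**

- The constants depend on $u_\pm$, and we do not treat the limits $u_-\to0$ or $u_+\to\infty$.
- The lower bound uses the Gaussian initial value in (1). In the hard instances this is far from the true noisy marginal at $u_-$, and the trajectory is steered by atoms of very small weight. We leave open the complexity for initial values drawn from the true marginal.
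- The lower bound needs $\delta>0$, so it does not cover exact evaluations in infinite precision.
- The upper bound covers conditional denoisers. It does not cover guided combinations that are far from every posterior mean.

## 5 Conclusions

On a fixed range of noise levels, solving a diffusion ODE with an $L$-Lipschitz solution map to per-coordinate error $\varepsilon$ takes $\Theta(L/\varepsilon)$ evaluations of an accurate network, in the worst case over data and dimension. UniPC attains this bound at every classical order when its lags are suitably spaced. A better dimension-free guarantee in this setting requires further assumptions on the data or a different initial distribution.

## References

[1] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[2] T. Salimans, J. Ho. Progressive distillation for fast sampling of diffusion models. ICLR, 2022.

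[3] Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.

[4] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[5] C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, J. Zhu. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. NeurIPS, 2022.

[6] W. Zhao, L. Bai, Y. Rao, J. Zhou, J. Lu. UniPC: A unified predictor-corrector framework for fast sampling of diffusion models. NeurIPS, 2023. arXiv:2302.04867.

[7] Y. Jiao, N. Li, C. Cai, G. Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927.

[8] N. Brosse, A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.

[9] K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.

[10] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

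[11] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[12] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[13] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[14] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann. 354, 2012.

[15] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. Geometric Aspects of Functional Analysis, 2023.

[16] J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. SIAM J. Numer. Anal. 33, 1996.

[17] R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math. 53, 2000.

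[18] D. Matthes, S. Plazotta. A variational formulation of the BDF2 method for metric gradient flows. ESAIM: M2AN 53, 2019.

[19] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 1968.

[20] O. Nevanlinna, F. Odeh. Multiplier techniques for linear multistep methods. Numer. Funct. Anal. Optim. 3, 1981.

[21] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[22] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica 7, 1987.

[23] T. Kato. Wave operators and similarity for some non-selfadjoint operators. Math. Ann. 162, 1966.

## Appendix A. Proofs of the Upper Bound

Notation introduced in an appendix is local to it.

### A.1 Preliminaries

*Proof of Lemma 2.1.* Put $\rho=\rho_{z,u}$ and $f(X)=|z-uX|^2/2$. By Jensen's inequality,
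$$\mathbb E_\rho f+\mathrm{KL}(\rho\|\mu)=-\log\mathbb E_\mu e^{-f}\le\mathbb E_\mu f .$$
The triangle inequality in $L^2$ gives the moment bound. Thus $m$ is smooth with linear growth, and the flow is a global diffeomorphism.

Since $\nabla m=u\operatorname{Cov}_\rho X\succeq0$, distances between solutions are nondecreasing in $u$. Hence the inverse maps are $1$-Lipschitz. Finally, $\Phi_{u\to v}=\Phi_{v\to u_+}^{-1}\circ\Phi\circ\Phi_{u_-\to u}^{-1}$. $\square$

**Lemma A.1.** *Let $z(u)$ be absolutely continuous on $[u_-,u_+]$. Let $\nu_u$ be a measurable family of probability measures with means $\bar m(u)$. Then*
$$|\Phi^{-1}(z(u_+))-z(u_-)|\le\Big(2\int\frac{\mathrm{KL}(\nu_u\|\rho_{z(u),u})}{u}\,\mathrm du\Big)^{1/2}+2\int|z'-\bar m|\,\mathrm du .$$

*Proof.* Let $z^*$ solve the ODE with $z^*(u_+)=z(u_+)$. Write $\rho^*$ for its posterior, $m^*$ for the mean of $\rho^*$, and $w=z^*-z$. The log density ratio of $\rho^*$ to $\rho_{z,u}$ is $u\langle w,X\rangle$ plus a constant. Hence
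$$\mathrm{KL}(\nu_u\|\rho_{z,u})=\mathrm{KL}(\nu_u\|\rho^*)+\mathrm{KL}(\rho^*\|\rho_{z,u})+u\langle w,\bar m-m^*\rangle .$$
Dropping the two nonnegative terms gives
$$\tfrac12(|w|^2)'=\langle w,m^*-z'\rangle\ge-\mathrm{KL}(\nu_u\|\rho_{z,u})/u-|w|\,|z'-\bar m| .$$
Let $I_1,I_2$ be the two integrals in the statement, and let $W=\max|w|$. Integrating back from $u_+$ gives $W^2\le2I_1+2WI_2$. So $W\le\sqrt{2I_1}+2I_2$. $\square$

### A.2 Proof of Proposition 3.4

Put $E=hS+\varrho$. By Lemma 2.1 and Grönwall's inequality, $|\Phi^{-1}(z_N)|\le CS$. We may therefore assume $\varrho\le S$.

**Natural parameters.** Use the coordinates $P=(y,\gamma)=(uz,u^2)$, and put $x=y/\gamma=z/u$. The function
$$F(P)=\log\int e^{\langle y,X\rangle-\gamma|X|^2/2}\,\mathrm d\mu$$
is convex. Its gradient is $T=(m,-Q)$, where $Q$ is the posterior mean of $|X|^2/2$.

Let $P_i,x_i,T_i,\rho_i$ be the values at $(z_i,u_i)$. Extend these sequences to $\mathbb Z$, keeping them constant for $i\le0$ and for $i\ge N$. By Lemma 2.1, $|m_i|\le CS$ and $0\le Q_i\le CS^2$.

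Put $\eta_i=\gamma_{i+1}-\gamma_i$ and $b_i=\sum_j\beta_jm_{i-j}$, and write $\operatorname{TV}$ for the total variation of a sequence. From the definitions of $h$ and $\varrho$,
$$\max_i\eta_i\le\operatorname{TV}(\eta)\le Ch,\qquad \operatorname{TV}(x)\le CS,\qquad\operatorname{TV}(\eta x)\le ChS .\tag{3}$$
Define $r_i$ by
$$y_{i+1}-y_i=\tfrac12\eta_i(x_i+b_i)+r_i .\tag{4}$$
For $0\le i<N$, expanding $y=uz$ gives $r_i=u_{i+1}(z_{i+1}-z_i-h_ib_i)+h_i^2(b_i-x_i)/2$. Otherwise $r_i=0$. Thus $\sum_i|r_i|\le CE$.

**Step 1: Sums of divergences.** For $k\in\mathbb Z$, define
$$\mathcal G_k=\sum_{j\in\mathbb Z}\mathrm{KL}(\rho_j\|\rho_{j+k})\ge0 .$$
We claim that
$$\mathcal G_k\le C|k|^3SE .\tag{5}$$

We have $\mathrm{KL}(\rho_j\|\rho_i)=F(P_i)-F(P_j)-\langle T_j,P_i-P_j\rangle$. Put $F_*=F(P_N)-F(P_0)$ and $c_n=\sum_i\langle T_{i+n},P_{i+1}-P_i\rangle$. Telescoping gives, for $k\ge1$,
$$\mathcal G_k=kF_*-\sum_{n=0}^{k-1}c_{-n},\qquad \mathcal G_{-k}=\sum_{n=1}^kc_n-kF_* .$$
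Eliminating $F_*$ in two ways,
$$\sum_{n=1}^k(c_n-c_0)=k\mathcal G_1+\mathcal G_{-k}\ge0,\qquad \mathcal G_k+\mathcal G_{-k}=\sum_{n=1}^k(c_n-c_{1-n}).\tag{6}$$

Now let $n\ne0$ and insert (4) into $c_n-c_0$. Shifting the summation index and using (3) shows that
$$\sum_i\eta_i(Q_{i+n}-Q_i)\quad\text{and}\quad\sum_i\langle m_{i+n}-m_i,\eta_ix_i\rangle$$
are $O(|n|hS^2)$. The terms containing $r_i$ contribute $O(SE)$. Therefore
$$2(c_n-c_0)=\sum_i\eta_i\langle m_{i+n}-m_i,b_i\rangle+O(|n|SE).$$

Let $f_i=\sqrt{\eta_i}\,m_i$ and $\hat f(t)=\sum_if_it^i$, a finite sum. For $n'\in\{0,n\}$,
$$|\eta_i-\sqrt{\eta_{i+n'}\eta_{i-j}}|\le|\eta_i-\eta_{i+n'}|+|\eta_i-\eta_{i-j}| .$$
By (3), we may thus replace the last sum by $\sum_i\langle f_{i+n}-f_i,\sum_j\beta_jf_{i-j}\rangle$ within the same error. Writing $\oint$ for the average over the unit circle, Parseval's identity gives
$$2(c_n-c_0)=-\oint\operatorname{Re}\big[(1-t^n)\beta(t)\big]\,|\hat f|^2+O(|n|SE).\tag{7}$$

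Put $A_k(t)=\sum_{n=1}^k(1-t^n)$. For $|t|=1$, $t\ne1$,
$$\operatorname{Re}A_k=\frac12\sum_{n=1}^k|1-t^n|^2,\qquad|\operatorname{Im}A_k|=\frac{|1-t^k|\,|1-t^{k+1}|}{2|1-t|}.$$
For $k'\in\{k,k+1\}$, average the inequality $|1-t^{k'}|^2\le2|1-t^n|^2+2|1-t^{k'-n}|^2$ over $1\le n\le k$. This gives $|1-t^{k'}|^2\le8\operatorname{Re}A_k/k$. Since $|\operatorname{Im}\beta|\le C|1-t|$, we obtain
$$|\operatorname{Im}\beta\cdot\operatorname{Im}A_k|\le C\operatorname{Re}A_k/k .$$
As $\operatorname{Re}\beta$ has a positive minimum, there is a $k$ depending only on $\beta$ for which $\operatorname{Re}(\beta A_k)\ge c|1-t|^2$.

Sum (7) over $1\le n\le k$ for this $k$, and use the inequality in (6). The result is
$$\oint|1-t|^2|\hat f|^2\le CSE .$$
For every $n$ we also have $|\operatorname{Re}[(1-t^n)\beta]|\le Cn^2|1-t|^2$. So (7) yields $|c_n-c_0|\le Cn^2SE$. The second identity in (6) now proves (5).

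**Step 2: An averaged curve.** The weights $\beta_j$ may be negative, so $b_i$ need not be the mean of a mixture of posteriors. Averaging removes this obstacle.

Let $\phi_k\propto q^{|k|}$ be a probability distribution on $\mathbb Z$. Choose $q<1$ so close to $1$ that $\sum_j|\beta_j|(q^{-j}-1)\le1$. Then the numbers $w_l=\sum_j\beta_j\phi_{l+j}$ satisfy $0\le w_l\le2\phi_l$ and $\sum_lw_l=1$. Define
$$\bar P_i=(\bar y_i,\bar\gamma_i)=\sum_k\phi_kP_{i+k},\qquad \nu_i=\sum_lw_l\rho_{i+l}.$$
The mean of $\nu_i$ is $\bar m_i=\sum_k\phi_kb_{i+k}$. The increments $\bar\eta_i=\bar\gamma_{i+1}-\bar\gamma_i$ lie in $(0,Ch]$.

The polygon through $(\bar P_i)_{i\in\mathbb Z}$ is a Lipschitz graph over $\gamma$ that joins $P_0$ to $P_N$. It defines a curve $z(u)$ from $z_0$ to $z_N$. We apply Lemma A.1 to this curve, using $\nu_i$ on the segment from $\bar P_i$ to $\bar P_{i+1}$.

Every point of this segment is a convex combination of the $P_{i+k}$ with weights at most $C\phi_k$. The divergence $\mathrm{KL}(\nu\|\rho_P)$ is convex in $\nu$ and convex in $P$. Hence (5) gives
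$$\int\frac{\mathrm{KL}}u\,\mathrm du\le Ch\sum_{k,l}\phi_k\phi_l\,\mathcal G_{k-l}\le ChSE\le CE^2 .$$

For the other integral, note that $\mathrm dz/\mathrm du=2\,\mathrm dy/\mathrm d\gamma-x$. Segment $i$ therefore contributes at most
$$C\big|2(\bar y_{i+1}-\bar y_i)-\bar\eta_i(x_i+\bar m_i)\big|+C\bar\eta_i\sup|x-x_i| .$$
On the segment, $x=y/\gamma$ is also a convex combination of the $x_{i+k}$ with weights at most $C\phi_k$. So the supremum is at most $C\sum_k\phi_k|x_{i+k}-x_i|$. By (4), the vector in the first term equals
$$\sum_k\phi_k\big[\eta_{i+k}(x_{i+k}-x_i)+(\eta_{i+k}-\bar\eta_i)b_{i+k}+2r_{i+k}\big].$$
By (3), $\sum_i|x_{i+k}-x_i|\le C|k|S$ and $\sum_i|\eta_{i+k}-\bar\eta_i|\le C(1+|k|)h$. Summing over $i$ gives $\int|z'-\bar m|\,\mathrm du\le CE$. Lemma A.1 completes the proof. $\square$

### A.3 Proof of Theorem 3.3

**Reduction to one sequence.** The schedule is $C^2$ with positive derivative. So $h\le C/N$, and for bounded $j$,
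$$\frac{\lambda_{i-j}-\lambda_i}{\lambda_{i+1}-\lambda_i}=-j+O(1/N).$$
All integration weights are $O(1/N)$. Lemma 2.1 and the discrete Grönwall inequality then bound all iterates and network outputs by $S=C(|z_0|+\sqrt d)$. Each update moves its base point by $O(S/N)$.

Let $a_j$ for $j\ge0$, and $a_j^c$ for $j\ge-1$, be the interpolatory quadrature weights on $[0,1]$ for the predictor and corrector nodes $-j$. At full-order steps,
$$z_{i+1}=z_i^c+h_i\sum_ja_j\hat m_{i-j}+O(S/N^2),\qquad z^c_{i+1}=z_i^c+h_i\sum_ja^c_j\hat m_{i-j}+O(S/N^2).\tag{8}$$

In the noise prediction version, the polynomials interpolate $z_j-u_j\hat m_j$, and the update is $u_{i+1}(z_i^c/u_i-\int e^{-\lambda}P_i\,\mathrm d\lambda)$. This equals
$$z_i^c+\frac{h_i}{u_i}\Big(z_i^c-\sum_ja_j(z_{i-j}-u_{i-j}\hat m_{i-j})\Big)+O(S/N^2).$$
Since $\sum_ja_j=1$ and $z_{i-j}-z_i^c=O(S/N)$, it again has the form (8). The same holds for the corrector.

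Let $A(t)=\sum_ja_jt^j$ and $A^c(t)=\sum_ja_j^ct^j$. Write
$$z_{i+1}-z_i=(z_{i+1}-z_i^c)+(z_i^c-z_{i-1}^c)-(z_i-z_{i-1}^c).$$
By (8), $z_{i+1}-z_i=h_i\sum_j\beta_j\hat m_{i-j}+O(S/N^2)$, where
$$\beta(t)=A(t)+t\big(A^c(t)-A(t)\big),\qquad\beta(1)=1 .$$
The boundedly many lower-order steps each have defect $O(S/N)$. Replacing $\hat m$ by $m$, we get $\varrho\le C(S/N+\delta\sqrt d)$. Proposition 3.4 gives (2) once we check that $\operatorname{Re}\beta>0$.

**Positivity for $\ell=1$.** Here $\beta$ is the Adams–Bashforth polynomial of order $p+1$. Let $x=\operatorname{Re}t\in[-1,1]$.

| $p$ | $\beta(t)$ | $\operatorname{Re}\beta(t)$ |
|---|---|---|
| 1 | $(3-t)/2$ | $(3-x)/2$ |
| 2 | $(23-16t+5t^2)/12$ | $(18-16x+10x^2)/12$ |
| 3 | $(55-59t+37t^2-9t^3)/24$ | $(18-32x+74x^2-36x^3)/24$ |

The last numerator is at least $18-32x+38x^2$. This quadratic and the one in the second row have negative discriminant. So all three real parts are positive.

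**Positivity for large $\ell$.** Let $l_n$ be the Lagrange basis for the nodes $0,-1,\dots,-(p-1)$. In units of one step, the predictor polynomial is $P(s)=\sum_nl_n(s/\ell)\hat m_{i-n\ell}$. The corrector adds
$$\big(\hat m_{i+1}-P(1)\big)\prod_{n=0}^{p-1}\frac{s+n\ell}{1+n\ell}.$$
As $\ell\to\infty$, uniformly for $s\in[0,1]$, we have $l_n(s/\ell)\to\mathbf 1_{n=0}$, and the product tends to $s$. Hence $A\to1$ and $A^c-A\to(t^{-1}-1)/2$ uniformly on the unit circle. Thus $\beta\to(3-t)/2$, whose real part is at least $1$. $\square$

## Appendix B. Proof of the Lower Bound

### B.1 The Hard Instances

**Parameters.** We use small constants $\theta,c_0,c_1\in(0,1)$ and large constants $C_1,C_2$, all depending only on $u_\pm$. The constant $C_0$ of Theorem 3.5 is chosen last. In estimates that display $\theta$, the constants $c,C$ do not depend on $\theta$.

Take an integer $C_2\ge\max\{200,1/c_1\}$, put $L_0=C_1$, and set
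$$K=C_2N,\qquad B=c_0\sqrt d,\qquad\Gamma=\min\{L/C_1,\,c_1K\}\ge1,$$
$$r=\frac{\theta B}{\sqrt K},\qquad\kappa=\frac r\Gamma,\qquad R_0=r\big(1+2u_-^{-1}+u_-^{-2}\big),$$
$$T=\log(2K/\delta),\qquad\Xi=100KNT .$$
The hypothesis on $d$ makes
$$\frac{K^2(\Xi+K\log d)}{d}\tag{9}$$
as small as we wish when $C_0$ is large. In particular, we may assume that $\Xi\le\theta^2B^2/K$, that $\kappa\ge1$, and that $r^2/K^3$ exceeds any required constant.

Choose orthonormal vectors $e_0$ and $e_{k,\sigma}$, for $1\le k\le K$ and $\sigma\in\{0,1\}$. We take them to be normalized indicators of disjoint sets of coordinates, of size $\lfloor d/2\rfloor$ for $e_0$ and $\lfloor d/(4K)\rfloor$ for the others. Let $V$ be their span, and define the box
$$\mathcal B=\Big\{x_0e_0+\sum_{k,\sigma}x_{k,\sigma}e_{k,\sigma}:\ 0\le x_0\le2\theta B,\ 0\le x_{k,\sigma}\le R_0\Big\}.$$
It lies in a ball of radius $R=C\theta B$ about the origin.

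An instance is specified by bits $s\in\{0,1\}^K$ and numbers $\xi\in[0,\Xi]^K$. Define points of $\mathcal B$ by
$$X_k=\frac{k\theta B}Ke_0+re_{k,s_k}\quad(1\le k\le K),\qquad X_{K+1}=2\theta Be_0 .$$

**A reference curve.** Let $u_-=\tau_1<\dots<\tau_{K+1}=(u_-+u_+)/2$ be equally spaced. Put
$$a=r(\tau_2-\tau_1),\qquad b=r+\frac\kappa{u_+},\qquad\frac1v=\frac1{u_+}+\frac a\kappa .$$
Since $a/\kappa\le C\Gamma/K\le Cc_1$, a small $c_1$ gives $\tau_{K+1}\le v<u_+$. Define the continuous function
$$\zeta(u)=\begin{cases}b+a=r+\kappa/v,&u\le v,\\[2pt] u\big(\frac rv+\frac\kappa{2v^2}\big)+\frac\kappa{2u},&u\ge v.\end{cases}$$
For $u>v$, direct calculation gives
$$u\zeta'=\zeta-\kappa/u\ge r,\qquad r/u_+\le\zeta'\le R_0/2 .\tag{10}$$

Let $\bar z$ start at $\bar z(u_-)=z^*:=Be_0+b\sum_{k,\sigma}e_{k,\sigma}$, with velocity
$$\bar z'=X_k\ \text{ on }(\tau_k,\tau_{k+1}),\qquad\bar z'=X_{K+1}+\zeta'\sum_ke_{k,s_k}\ \text{ on }(\tau_{K+1},u_+).$$
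At time $u_+$, the coordinate of $\bar z$ along $e_{k,1-s_k}$ is $b$. Its coordinate along $e_{k,s_k}$ is $b+D$, where
$$D=\zeta(u_+)-b\ge ru_+\Big(\frac1v-\frac1{u_+}\Big)=u_+\Gamma a\ge\frac{c\,\Gamma\theta B}{K^{3/2}} .\tag{11}$$

**Energies.** Put $E_1=0$ and, for $2\le k\le K+1$,
$$E_k-E_{k-1}=\tau_k\langle\bar z(\tau_k),X_k-X_{k-1}\rangle-\tfrac12\tau_k^2\big(|X_k|^2-|X_{k-1}|^2\big).\tag{12}$$
Let $\bar z^0\ge B$ be the $e_0$-coordinate of $\bar z(\tau_k)$. The inner product equals $\bar z^0\theta B/K-ra$ for $k\le K$, and $\bar z^0\theta B-r(b+a)$ for $k=K+1$. So the $E_k$ do not depend on $s$, and
$$E_k-E_{k-1}\ge(u_-\theta-C\theta^2)\frac{B^2}K\quad(k\le K),\qquad E_{K+1}-E_K\ge(u_-\theta-C\theta^2)B^2 .\tag{13}$$

Set $\xi_{K+1}=0$. For any curve $z(u)$ with velocity in $\mathcal B$, define
$$f_k(u)=\langle z(u),X_k\rangle-\frac u2|X_k|^2-\frac{E_k+\xi_k}u .$$
In $f_k'-f_{k-1}'$, all terms other than $(E_k-E_{k-1})/u^2$ are $O(\theta^2B^2/K)$ for $k\le K$. They are $O(\theta^2B^2)$ for $k=K+1$. By (13), a small $\theta$ gives
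$$f_k'-f_{k-1}'\ge g:=c\,\theta B^2/K\qquad(2\le k\le K+1).\tag{14}$$
By (9), we may assume $g\ge K$.

**The distribution.** Write $[x]$ for the unit mass at $x$. The *relay* is the measure
$$\mu_1=\sum_{k=1}^Ke^{-E_k-\xi_k}[X_k].$$
On $\mathbb R$, let
$$\nu=[0]+\kappa e^{-r^2/2-\kappa x}\mathbf 1_{[0,R_0]}(x)\,\mathrm dx .$$
The *amplifier* $\mu_2$ is $e^{-E_{K+1}}$ times the image of $\nu^{\otimes2K}$ under $x\mapsto X_{K+1}+\sum_{k,\sigma}x_{k,\sigma}e_{k,\sigma}$. Its mass is at most $e^{1-E_{K+1}}$. Let $\mu\propto\mu_1+\mu_2$. Posteriors and flows do not depend on normalization.

The distribution in Theorem 3.5 is $\mu$ translated by $-z^*/u_-$. Its points have $e_0$-coordinate $O(B)$, and other coordinates in $V$ of size $O(B/\sqrt K)$. For small $c_0$, it is therefore supported in $[-1,1]^d$.

This translation does not depend on $(s,\xi)$, and it corresponds to the substitution $z\mapsto z-uz^*/u_-$. We may thus work with $\mu$ itself and the initial value $z^*+W$, where $W\sim\mathcal N(0,I)$.

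### B.2 The Solution Map Is $L$-Lipschitz

**Lemma B.1.** *Let $J(u)$ be continuous and symmetric, with $0\preceq J\preceq A=\operatorname{diag}(a_j(u))$. Suppose $a_j>0$ and $\int a_j\,\mathrm du\le1/2$ for every $j$. Then each solution of $w'=Jw$ satisfies $|w(u_+)|\le2|w(u_-)|$.*

*Proof.* Let $M_j=\max_u|w_j|$ and $M^2=\sum_jM_j^2$. By Cauchy–Schwarz,
$$M_j\le|w_j(u_-)|+\Big(\frac12\int\frac{(Jw)_j^2}{a_j}\Big)^{1/2}.$$
From $0\preceq J\preceq A$ we get $JA^{-1}J\preceq A$. Minkowski's inequality then gives
$$M\le|w(u_-)|+\Big(\frac12\int\langle w,Aw\rangle\Big)^{1/2}\le|w(u_-)|+\frac M2 .\qquad\square$$

**Lemma B.2.** *For small $\theta$, the solution map of $\mu_1$ is $2$-Lipschitz.*

*Proof.* Along any trajectory of $\mu_1$, the posterior index $k$ has probabilities $p_k\propto e^{uf_k}$. Let $\chi(k)$ be either $k$ or $\mathbf 1_{k\ge j}$ with $2\le j\le K$. Then
$$\frac{\mathrm d}{\mathrm du}\mathbb E\chi=\frac1u\operatorname{Cov}(\chi,\log p)+u\operatorname{Cov}(\chi,f').$$
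By (14), both $\chi$ and $f'-g\chi$ are nondecreasing in $k$. Hence $\operatorname{Cov}(\chi,f')\ge g\operatorname{Var}\chi$. Since $\sum_kp_k\log^2p_k\le K$, the first term has absolute value at most
$$\frac{\sqrt{K\operatorname{Var}\chi}}u\le\frac{ug}2\operatorname{Var}\chi+\frac K{2gu^3}.$$
Integrating and using $g\ge K$, we obtain
$$\int u\operatorname{Var}(k)\,\mathrm du\le\frac{CK}g,\qquad\int u\operatorname{Var}(\mathbf 1_{k\ge j})\,\mathrm du\le\frac Cg .$$
The second bound extends to $\mathbf 1_{k=j}=\mathbf 1_{k\ge j}-\mathbf 1_{k\ge j+1}$, with a larger constant.

The Jacobian $\nabla m=u\operatorname{Cov}X$ vanishes outside the span of $e_0$ and the $e_{j,s_j}$. By diagonal dominance, $\operatorname{diag}(p)-pp^\top\preceq2\operatorname{diag}(p_j(1-p_j))$. Therefore
$$\nabla m\preceq2u\Big(\frac{\theta B}K\Big)^2\operatorname{Var}(k)\,e_0e_0^\top+4ur^2\sum_j\operatorname{Var}(\mathbf 1_{k=j})\,e_{j,s_j}e_{j,s_j}^\top .$$
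Each diagonal coefficient has integral at most $C\theta$. Apply Lemma B.1 to the variational equation. $\square$

**Lemma B.3.** *The solution map of $\mu_2$ is $C\Gamma$-Lipschitz.*

*Proof.* The flow acts separately on the coordinates $e_{k,\sigma}$, and is a translation in the other directions. It suffices to treat the one-dimensional solution map $\Phi$ of $\nu$. We normalize $\nu$, so that its atom has mass at least $1/2$.

Let $\varphi$ and $\bar\varphi$ be the standard Gaussian density and upper tail. Put
$$p_u(z)=\mathbb E_\nu\varphi(z-uX),\qquad\bar p_u(z)=\mathbb E_\nu\bar\varphi(z-uX),\qquad H_u=p_u/\bar p_u .$$
Since $\partial_u\bar p_u=mp_u$ and $\partial_z\bar p_u=-p_u$, the tail $\bar p_u$ is constant along trajectories. Hence
$$\Phi'(z)=\frac{H_{u_-}(z)}{H_{u_+}(\Phi(z))}.$$
Also $\Phi(z)\ge z$, because $m\ge0$.

The Gaussian hazard $H=\varphi/\bar\varphi$ is increasing, and $\max\{x,(1+x)/3\}\le H(x)\le1+x$ for $x\ge0$. Since $H_u(z)$ is a weighted average of the values $H(z-uX)$,
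$$H(z-uR_0)\le H_u(z)\le H(z).$$
We consider three cases.

*Case $z\ge2u_+R_0$.* Then $H_{u_+}(\Phi(z))\ge z/2$, so $\Phi'(z)\le2(1+z)/z\le4$.

*Case $0\le z\le2u_+R_0$.* Let $f$ be the density of the continuous part of $\nu$. Then $\nu((x,\infty))\le\mathbf 1_{x<0}+f(x)/\kappa$. Convolving with the Gaussian gives, for $y\ge0$,
$$\bar p_u(y)\le\bar\varphi(y)+\frac u\kappa p_u(y)\le\Big(\frac6{1+y}+\frac u\kappa\Big)p_u(y).$$
Thus $\Phi'(z)\le6+(1+z)u_+/\kappa\le C\Gamma$.

*Case $z<0$.* While the trajectory is below $1$, the continuous part has posterior mass at most $e^{(1-r^2)/2}$. So $m\le R_0e^{(1-r^2)/2}$ and $\partial_zm\le u_+R_0^2e^{(1-r^2)/2}$. As $r$ is large, the trajectory stays below $1$ and $\Phi'(z)\le2$. $\square$

The next lemma combines two flows when the posterior passes from one part to the other quickly and only once.

**Lemma B.4 (Gluing).** *There is a constant $C_*$, depending only on $u_\pm$, with the following property. Let $\mu_1,\mu_2$ be nonzero finite measures on $\{|X|\le R\}$ whose solution maps are $L_1$- and $L_2$-Lipschitz. Along a trajectory of $\mu_1+\mu_2$, let $e^{u\Omega(u)}$ be the posterior odds of $\mu_2$ against $\mu_1$. If $\Omega'\ge C_*R^2$ along every trajectory, then the solution map of $\mu_1+\mu_2$ is $4L_1L_2$-Lipschitz.*

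*Proof.* Fix a trajectory $z(u)$. Put $\omega=u_-C_*R^2$, with $C_*$ large enough that $\omega\ge2u_+R^2$. Let $u_*$ be the zero of $\Omega$. If there is none, take $u_*=u_-$ when $\Omega>0$ and $u_*=u_+$ when $\Omega<0$.

Use the index $i=1$ for $u<u_*$ and $i=2$ for $u>u_*$. The other part then has posterior mass at most $\pi(u)=e^{-\omega|u-u_*|}$.

Let $m_i$ be the denoiser of $\mu_i$, and put $J=\nabla m$ and $J_i=\nabla m_i$. We write $|\cdot|$ also for the operator norm. Along the trajectory,
$$|m-m_i|\le2R\pi,\qquad|J-J_i|\le CR^2\pi .$$
Everywhere, $|J|,|J_i|\le u_+R^2$. Also $J_i$ is $CR^3$-Lipschitz in $z$, since its derivative is $u^2$ times a third central moment.

Let $z_1$ be the trajectory of $\mu_1$ with $z_1(u_-)=z(u_-)$. Let $z_2$ be the trajectory of $\mu_2$ with $z_2(u_+)=z(u_+)$. Grönwall's inequality, applied from each endpoint towards $u_*$, gives
$$|z(u)-z_i(u)|\le2R\pi(u)\int_0^\infty e^{(u_+R^2-\omega)t}\,\mathrm dt\le\frac{4R\pi(u)}\omega .$$
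So the matrix $\mathcal E(u)=J(z(u),u)-J_i(z_i(u),u)$ satisfies $|\mathcal E|\le CR^2\pi$, with $C$ independent of $C_*$.

For $u\le u'$, let $Y(u',u)$ and $Y_i(u',u)$ be the propagators of the variational equations along $z$ and $z_i$. Then $|Y(u',u)|\le e^{u_+R^2(u'-u)}$, and $|Y_i(u',u)|\le L_i$ by Lemma 2.1. Duhamel's formula gives
$$Y(u_*,u_-)=Y_1(u_*,u_-)+\int_{u_-}^{u_*}Y(u_*,u)\,\mathcal E(u)\,Y_1(u,u_-)\,\mathrm du,$$
$$Y(u_+,u_*)=Y_2(u_+,u_*)+\int_{u_*}^{u_+}Y_2(u_+,u)\,\mathcal E(u)\,Y(u,u_*)\,\mathrm du .$$
Their norms are at most $L_i(1+CR^2/\omega)\le2L_i$ for large $C_*$. The Jacobian of the solution map is their product. $\square$

We now check the hypothesis of Lemma B.4 for our instances. We have $\Omega=\psi_2-\psi_1$, where
$$\psi_i=\frac1u\log\int e^{u\langle z,X\rangle-u^2|X|^2/2}\,\mathrm d\mu_i .$$
Let $\rho_i$ be the posterior under $\mu_i$, and put $\mathcal H_i=\int\log(\mathrm d\rho_i/\mathrm d\mu_i)\,\mathrm d\rho_i$. Differentiation gives
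$$\nabla\psi_i=m_i,\qquad\partial_u\psi_i=-\tfrac12\mathbb E_{\rho_i}|X|^2+\mathcal H_i/u^2 .$$
Here $\mathcal H_1\le E_K+\Xi$. By Jensen's inequality, $\mathcal H_2\ge-\log\mu_2(\mathbb R^d)\ge E_{K+1}-1$. So (13) gives
$$\Omega'\ge\frac{E_{K+1}-E_K-\Xi-1}{u_+^2}-3R^2\ge(c\theta-C\theta^2)B^2\ge C_*R^2$$
for small $\theta$.

Lemmas B.2–B.4 now show that $\operatorname{Lip}(\Phi)\le C\Gamma$ for every $(s,\xi)$. We take $C_1$ to be this constant, so that $\operatorname{Lip}(\Phi)\le L$. From here on, $\theta$ is fixed.

### B.3 The Exact Solution Displays the Hidden Bits

**Lemma B.5.** *For every $(s,\xi)$,*
$$|\Phi^{-1}(\bar z(u_+))-z^*|\le C\sqrt{\Xi+K\log d}.$$

*Proof.* Give the relay atom $X_k$ the energy $E(X_k)=E_k$. Give an amplifier point the energy $E_{K+1}+\sum_{k,\sigma}\mathsf e(x_{k,\sigma})$, where $\mathsf e(0)=0$ and $\mathsf e(x)=r^2/2+\kappa x$ for $x>0$. We claim that, for almost every $u$, the velocity $\bar z'(u)$ maximizes
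$$S(X)=u\langle\bar z(u),X\rangle-u^2|X|^2/2-E(X)$$
over the support of $\mu$.

First apply (14) to $\bar z$ with $\xi=0$. By (12), the increasing function $f_k-f_{k-1}$ vanishes at $\tau_k$. So among $X_1,\dots,X_{K+1}$, the maximizer is $X_k$ on $(\tau_k,\tau_{k+1})$, and it is $X_{K+1}$ afterwards.

Next maximize over the amplifier, one coordinate at a time. If the coordinate of $\bar z$ is $y$, then choosing $x>0$ instead of $0$ changes $S$ by
$$ux(y-\kappa/u)-u^2x^2/2-r^2/2 .$$
If $y-\kappa/u\le r$, this is at most $-(ux-r)^2/2$, so $x=0$ is optimal. This covers all coordinates when $u\le v$, and the coordinates $e_{k,1-s_k}$ at all times. In the remaining cases, (10) shows that the maximum is nonnegative and is attained at $x=\zeta'(u)$. This proves the claim.

Write $\mu_1+\mu_2=e^{-E-\xi}\,\Pi$, where $\xi$ is taken to be $0$ on the amplifier. The base measure $\Pi$ is counting measure on the relay, plus a copy of $([0]+\kappa\,\mathrm{Leb}_{[0,R_0]})^{\otimes2K}$. Its total mass is at most $e^{CK\log d}$. So the posterior at $(\bar z(u),u)$ has $\Pi$-density at least
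$$\exp\big(S-\max S-\Xi-CK\log d\big).$$

For $u<v$, let $\nu_u=[\bar z'(u)]$. For $u>v$, let $\nu_u$ be the law of $\bar z'(u)+\sum_kU_ke_{k,s_k}$, with independent $U_k$ uniform on $[-1,1]$. By (10), this law is supported in the amplifier. It has $\Pi$-density $(2\kappa)^{-K}\le1$, and $\mathbb E_{\nu_u}S=\max S-Ku^2/6$.

In both cases $\nu_u$ has mean $\bar z'(u)$, and $\mathrm{KL}(\nu_u\|\rho_{\bar z(u),u})\le\Xi+CK\log d$. Lemma A.1 finishes the proof. $\square$

Let $P_V$ be the orthogonal projection onto $V$. Since $\mu$ is supported in $V$, we have $P_V\Phi(z)=\Phi(P_Vz)$. By Markov's inequality, $|P_VW|^2\le100(2K+1)$ with probability at least $0.99$. On this event, Lemma B.5 and the bound $\operatorname{Lip}(\Phi)\le C\Gamma$ give
$$|P_V\Phi(z^*+W)-\bar z(u_+)|\le C\Gamma\sqrt{\Xi+K\log d}\le\frac{D\sqrt K}8 .\tag{15}$$
The last step uses (9) and (11).

### B.4 Few Evaluations Reveal Few Bits

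**The network.** At a query $(z,u)$, relay atom $k$ has score
$$S_k=u\langle z,X_k\rangle-u^2|X_k|^2/2-E_k-\xi_k .$$
Call it *active* if $S_k\ge\max_{j\le K}S_j-T$. Let $\hat m(z,u)$ be the posterior mean after all inactive relay atoms are deleted. The amplifier is always kept.

The deleted posterior mass is at most $Ke^{-T}=\delta/2$, and the support has diameter at most $2\sqrt d$. So $\hat m$ is $\delta$-accurate.

Now draw $s$ and $\xi$ uniformly and independently.

**Lemma B.6.** *With probability at least $0.99$, every relay atom that is ever active has the strictly largest relay score at the first query where it is active.*

*Proof.* Fix $k$. Condition on $s$, on $W$, on the sampler's randomness, and on all $\xi_j$ with $j\ne k$. Run the sampler against the network built without atom $k$. This run does not depend on $\xi_k$. At its $n$-th query, put $t_n=(S_k+\xi_k)-\max_{j\ne k}S_j$, which does not depend on $\xi_k$ either.

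Deleting an inactive atom does not change an answer. So the true run makes the same queries, up to and including the first one where $k$ is active. If this is query $n$ and $k$ does not have the strictly largest score, then $t_n\le\xi_k\le t_n+T$. The union of these events has probability at most $NT/\Xi$. Summing over $k$ gives $KNT/\Xi=0.01$. $\square$

**A simulation.** Consider a simulator that knows $\xi$, $W$ and the sampler's randomness, and reads the bits of $s$ one at a time. It handles each query as follows.

1. For every unread $k$ and each $\sigma$, compute the score that atom $k$ would have if $s_k=\sigma$.
2. Among unread indices, choose a pair $(k,\sigma)$ of largest score and read $s_k$. Repeat until the bit read equals $\sigma$, or no unread index remains.
3. Answer with the network built from the amplifier and the relay atoms read so far.

After step 2, no unread atom has the strictly largest score. On the event of Lemma B.6, induction on the queries shows that every active atom has been read. On that event, therefore, the simulated run equals the true run.

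Each reading ends step 2 with conditional probability at least $1/2$. So the simulator reads at most $2N\le K/100$ bits in expectation. With probability at least $0.98$, at least $K/2$ bits remain unread. Given everything the simulator has seen, the unread bits are independent and uniform.

### B.5 Proof of Theorem 3.5

Let $\hat z$ be the output of the simulated run. Let $\hat s_k$ be a value of $\sigma$ that maximizes $\langle\hat z,e_{k,\sigma}\rangle$, with ties broken in favor of $0$. For unread indices, the events $\hat s_k\ne s_k$ are conditionally independent and have probability $1/2$. When at least $K/2$ bits are unread, Hoeffding's inequality gives at least $K/8$ wrong guesses, except with probability $e^{-K/16}<0.01$.

In $\bar z(u_+)$, the coordinate along $e_{k,s_k}$ exceeds the one along $e_{k,1-s_k}$ by $D$. So each wrong guess contributes at least $D^2/2$ to $|P_V\hat z-\bar z(u_+)|^2$. Hence
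$$|P_V\hat z-\bar z(u_+)|\ge D\sqrt K/4 .$$

Combine this with (15) and Lemma B.6. With probability at least $0.95$ over $s,\xi,W$ and the sampler's randomness, the output of the true run satisfies
$$\|\hat z-\Phi(z^*+W)\|\ge\frac{D\sqrt K}{8\sqrt d}\ge\frac{c\,\Gamma}K\ge c\min\Big\{1,\frac LN\Big\}.$$
By averaging, the same probability bound holds for some fixed $(s,\xi)$. After the translation in Section B.1, this instance is supported in $[-1,1]^d$. Its solution map is $L$-Lipschitz by Section B.2, and its network is $\delta$-accurate by Section B.4. $\square$
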